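\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\NN{\mathbb{N}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\RR{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cH{\mathcal{H}}
\newcommand\cT{\mathcal{T}}
\newcommand\one{\mathbf{1}}
\newcommand\poly{\mathrm{poly}}

\begin{document}

\title{Rapid mixing with lattice bases in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 05C81, Secondary: 60J10, 52B20, 62H17}
\keywords{Fiber graphs, lattice bases, mixing times, discrepancy, optimal transport}

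\begin{abstract}
We study random walks on the fibers of an integer matrix whose only moves are the $n$ vectors of a lattice basis of its kernel. Let $D$ be the width of the fiber in this basis. For every matrix and every right-hand side, the Metropolis walk has spectral gap at least $(nD)^{-C}$ once the cells that are changed by several moves may become negative at an exponential penalty. The scale of the penalty is the $\gamma_2$-norm of the corresponding rows of the basis times a logarithm. If all rows of the basis have $\ell_1$-norm at most two, as for order polytopes, no relaxation is needed: on the $i$-th dilate, $i\ge40$, of a non-empty fiber with a strictly positive real point, the simple walk has spectral gap at least $2^{-Cn/i}(nD)^{-C}$. In the worst case, the exponent $n/i$ is optimal among all sets of moves, and sampling is hard at dilation $n^{1-\epsilon}$ unless $\mathrm{NP}=\mathrm{RP}$. The proofs round an optimal transport to a family of lattice paths with low congestion.
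\end{abstract}
\maketitle

\section{Introduction}

Conditional inference on contingency tables requires samples from a \emph{fiber} $\cF_{A,b}=\{u\in\NN^d:Au=b\}$ of a matrix $A\in\ZZ^{m\times d}$. We refer to its elements as \emph{tables} and to their coordinates as \emph{cells}. Diaconis and Sturmfels~\cite{DS} produce such samples by a random walk whose moves form a Markov basis. Windisch~\cite{Win} found two reasons for this walk to be slow. The first is dilation: for fixed $A$ and fixed moves, the spectral gap tends to zero along the rays $b=i\cdot b_0$. He removed this obstruction by enlarging the set of moves with $i$. The second is dimension: for the matrices $H_k$ of~\cite{HW}, the gap at $i=1$ is exponentially small in $k$, even with the Graver basis. The positive results in~\cite{Vir,Win,SW} keep the dimension fixed. They do not say which moves are needed, or how large the dilation has to be, when both parameters grow.

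We show that a lattice basis is enough in two general situations. Let the columns of $M\in\ZZ^{d\times n}$ be a lattice basis of $\ker_\ZZ(A)$. A cell is \emph{shared} if its row in $M$ has at least two non-zero entries, and $B$ denotes the submatrix of these rows. Let $D$ be the side length of the box that encloses the fiber in the coordinates given by $M$ (Definition~\ref{d:Box}). The \emph{relaxed walk} with parameters $\beta$ and $\gamma$ is the lazy Metropolis walk on this box with moves $\pm M$ and stationary distribution
\[
\pi_\beta(u)\propto\exp\Big(-\frac{\beta}{\gamma}\cdot\max\{0,-u_1,\dots,-u_d\}\Big).
\]
Only shared cells can become negative, and $\pi_\beta$ is uniform when conditioned on $\cF_{A,b}$. The scale $\gamma$ that we need is governed by the factorization norm $\gamma_2$ (Definition~\ref{d:Gamma}). Here and below, $C$ is an absolute constant.

\begin{thm}\label{t:Relaxed}
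Let $A\in\ZZ^{m\times d}$, let $M$ be a lattice basis of its kernel with at least one shared cell, let $b\in\NN A$, and let $\gamma\ge128\,\gamma_2(B)\log(dD)$.
\begin{enumerate}
\item For every $\beta\ge0$, the relaxed walk has spectral gap at least $e^{-C\beta}(nD)^{-C}$.
\item Suppose that some table in $\cF_{A,b}$ has all its shared cells at least $w>0$. Put $\kappa=\gamma n\log(D+1)/w$ and $\beta=\kappa+1$. Then $\pi_\beta(\cF_{A,b})\ge e^{-2\kappa}(nD)^{-C}$.
\end{enumerate}
\end{thm}

The first part has no hypothesis on $b$, and $M$ need not connect the fiber. One can take $\gamma=O(\log(dD))$ for three-way tables of any size, and $\gamma=O(\log d\cdot\log(dD))$ for all totally unimodular matrices (Example~\ref{ex:Gamma}). The two parts together give an almost uniform sampler with running time polynomial in $d$ and $D$ as soon as $w\ge\gamma n$. The cells that are not shared may all be zero.

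If every cell is changed by at most two moves, we can analyze the simple walk on the fiber itself.

\begin{thm}\label{t:Simple}
Suppose that all rows of $M$ have $\ell_1$-norm at most $2$. Let $b_0\in\NN A$ be such that $Ay=b_0$ has a strictly positive real solution, let $i\ge40$, and let $b\in i\cdot b_0+\NN A$. Then the simple walk on $\cF_{A,b}$ with moves $\pm M$ has absolute spectral gap at least
\[
2^{-Cn/i}\,(nD)^{-C}.
\]
\end{thm}

This covers order polytopes, Lipschitz functions on graphs, and the matrices $H_k$. The latter show that no adaptation of the moves improves the exponential factor.

\begin{thm}\label{t:Lower}
The matrix $H_k$ and $b_0=e_{2k+1}$ satisfy the hypotheses of Theorem~\ref{t:Simple} with $n=2k+1$. For every $i\ge1$ and every finite set of moves, the simple walk on $\cF_{H_k,ib_0}$ has spectral gap at most $2\cdot2^{-k/i}$.
\end{thm}

So for fibers of polynomial width in this class, the worst-case threshold for rapid mixing lies at dilation $n/\log n$ (Corollary~\ref{c:Threshold}). At dilation $n^{1-\epsilon}$, no algorithm samples all of them in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Proposition~\ref{p:Hard}). Our results concern the uniform distribution only, and we have not optimized $C$. The bounds are polynomial in $D$ rather than in $\log D$, which is unavoidable for the simple walk by~\cite[Theorem~1.1]{Win}.

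The usual way to sample lattice points in high dimension is to round a continuous sample~\cite{DKM,KV,Mor}. The general result of Kannan and Vempala~\cite{KV} needs an inscribed ball of radius of order $n\sqrt{\log d}$. For the order polytope of a chain this means a dilation of order at least $n^2$. In the range of Theorem~\ref{t:Simple}, the volume and the number of lattice points can differ by an exponential factor. Likewise, the classical analysis of grid walks~\cite{AK} needs a density that varies little on unit cubes, which $\pi_\beta$ need not do. Negative cells were used by Bunea and Besag~\cite{BB} to obtain connectivity. Morris and Sinclair~\cite{MS} built canonical paths for $0/1$ knapsack solutions that stay close to a line segment. Two-way tables with arbitrary margins can now be sampled by methods that use their special structure (\cite{OAI}, see also~\cite{CL}), and we claim no new algorithm for that case.

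Our method does not pass through a continuous sampler. We couple a set to its complement by the Knothe coupling, interpolate linearly, and round with a random shift. On average over the shift, rounding loses no entropy (Lemma~\ref{l:OneDim}). For midpoints, this is the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec~\cite{KL} in the entropic form of Gozlan, Roberto, Samson, and Tetali~\cite{GRST}; see~\cite{Slo,MM} for related extensions. We then join consecutive roundings by unit steps without loss, using the cycle lemma~\cite{DM}. For Theorem~\ref{t:Relaxed}, the shifts are chosen by an online balancing procedure modeled on~\cite{ALS,LSS}.

\subsection*{Conventions and Notation}
We write $\NN=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The unit vectors are $e_k$ and the all-ones vector is $\one$. All matrices $A$ satisfy $\ker_\ZZ(A)\cap\NN^d=\{0\}$, and $\NN A$ is the semigroup generated by the columns of $A$. Logarithms are natural. The symbol $\poly$ stands for a positive quantity that is at most $(nD)^C$. Both $C$ and $\poly$ may change from line to line. Distances between distributions are in total variation.

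\section{Markov chains on fibers and their relaxations}

\begin{defn}\label{d:Box}
Fix $u\in\cF_{A,b}$. The map $x\mapsto u+Mx$ identifies the fiber with the set $K$ of integer points in the polytope $\{x\in\RR^n:u+Mx\ge0\}$. Let $Q$ be the set of integer points in the smallest axis-parallel box that contains this polytope. Let $D$ be the largest side length of $Q$, or $2$ if that is larger.
\end{defn}

The moves $\pm M$ become the vectors $\pm e_k$. From now on we only use the description of $K$ by inequalities. A cell that is not shared gives a bound on at most one coordinate, so it is non-negative on all of $Q$.

The \emph{simple walk} picks a move uniformly from a finite set that is closed under negation, and performs it if it stays in $K$. The \emph{lazy Metropolis walk} for a positive distribution $\pi$ on $Q$ goes from $x$ to a neighbor $x'=x\pm e_k\in Q$ with probability $\frac1{4n}\min\{1,\pi(x')/\pi(x)\}$, and rests otherwise.

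Let $P$ be a reversible chain with stationary distribution $\pi$ and eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_{\min}$. Its \emph{spectral gap} is $1-\lambda_2$, and its \emph{absolute spectral gap} is $g=1-\max\{\lambda_2,-\lambda_{\min}\}$. The two agree for lazy chains. Started at $x$, the chain is within $\epsilon$ of $\pi$ after $g^{-1}\log(1/(\epsilon\pi(x)))$ steps. We use Cheeger's inequality~\cite[Chapter~13]{LP}:
\begin{equation}\label{e:Cheeger}
\frac{\phi^2}{2}\le1-\lambda_2\le2\phi,\qquad
\phi=\min_{0<\pi(S)\le1/2}\ \frac{1}{\pi(S)}\sum_{x\in S,\,y\notin S}\pi(x)P(x,y).
\end{equation}

\begin{defn}\label{d:Gamma}
For a real matrix $B$, let $\gamma_2(B)$ be the least number $t$ such that $B=UG$, where the rows of $U$ have Euclidean norm at most $t$ and the columns of $G$ have Euclidean norm at most $1$.
\end{defn}

All entries of $B$ are at most $\gamma_2(B)$ in absolute value. Moreover, $\gamma_2(B)$ is at most the largest Euclidean norm of a row of $B$, and also at most that of a column.

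\begin{example}\label{ex:Gamma}
For $I\times J\times L$ tables with fixed two-way margins, the moves $(e_i-e_I)\otimes(e_j-e_J)\otimes(e_l-e_L)$ with $i<I$, $j<J$, $l<L$ form a lattice basis. The shared cells lie on three faces of the table, $\gamma_2(B)\le\sqrt8$, and the sides of $Q$ are at most the sample size. These fibers encode arbitrary bounded integer programs~\cite{DO}, so one cannot expect the conclusion of Theorem~\ref{t:Relaxed}(2) without a hypothesis on $b$.

If $A$ is totally unimodular, the fundamental circuits of any column basis form a totally unimodular lattice basis $M$. The shared cells belong to the column basis, and $\gamma_2(B)=O(\log d)$ by~\cite[Theorem~3.1]{MNT}.
\end{example}

\section{Rounding a transport}\label{s:Transport}

In this section, $Q\subset\ZZ^n$ is any box with side lengths at most $D\ge2$, and $\mu,\nu$ are distributions on $Q$.

\begin{defn}
The \emph{Knothe coupling} $(X,Y)$ of $\mu$ and $\nu$ is sampled one coordinate at a time. Given the \emph{history} $(x_{<k},y_{<k})$, the pair $(X_k,Y_k)$ is drawn from the quantile coupling of the conditional laws $\mu(\,\cdot\mid x_{<k})$ and $\nu(\,\cdot\mid y_{<k})$ of the $k$-th coordinate.
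\end{defn}

The support of a quantile coupling is a chain in the product order of $\ZZ^2$. All pairs $(x,y)$ below lie in the support of $(X,Y)$.

\begin{defn}
A map $\Phi\colon(x,y)\mapsto\Phi(x,y)\in\ZZ^n$ is \emph{adapted} if $\Phi_k$ depends only on $(x_{\le k},y_{\le k})$. Its \emph{mass} is $p^\Phi=\prod_kp_k^\Phi$, where
\[
p^\Phi_k(x,y)=\PP\big(\Phi_k(X,Y)=\Phi_k(x,y)\ \big|\ X_{<k}=x_{<k},\,Y_{<k}=y_{<k}\big).
\]
For adapted maps $\Phi,\Psi$ and $J\subseteq[n]$, the \emph{hybrid} $H_J$ equals $\Psi$ in the coordinates of $J$ and $\Phi$ in the others.
\end{defn}

Note that $\PP(X=x,Y=y)\le p^\Phi(x,y)\le p^\Phi_k(x,y)\le1$. A hybrid is adapted, and each factor of its mass is the corresponding factor for $\Psi$ or for $\Phi$. The mass will play the role of a Jacobian.

\begin{lemma}\label{l:Mass}
If $\Phi$ is adapted, $z\in\ZZ^n$, and $\rho>0$, then $\PP(\Phi=z,\ p^\Phi\le\rho)\le\rho$.
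\end{lemma}
\begin{proof}
The indicator of $\Phi_k=z_k$ divided by $p_k^\Phi$ has conditional expectation at most $1$ given the history. So the product of these $n$ variables has expectation at most $1$. It is at least $1/\rho$ on the event in question.
\end{proof}

\begin{lemma}\label{l:Cycle}
Let $\Phi,\Psi$ be adapted and fix $(x,y)$. There is $a\in\{0,\dots,n\}$ such that $p^{H_J}\le\max\{p^\Phi,p^\Psi\}$ at $(x,y)$ for all sets of the form
\begin{equation}\label{e:Arcs}
J=(k,a]\quad(0\le k\le a)\qquad\text{or}\qquad J=[1,a]\cup(k,n]\quad(a\le k\le n).
\end{equation}
\end{lemma}
\begin{proof}
Put $S_k=\sum_{l\le k}\log(p_l^\Psi/p_l^\Phi)$ and choose $a$ with $S_a$ minimal. Then $\log(p^{H_J}/p^\Phi)$ equals $S_a-S_k\le0$ in the first case and $S_a+S_n-S_k\le S_n$ in the second.
\end{proof}

For fixed $a$, the sets~\eqref{e:Arcs} grow from $\emptyset$ to $[n]$ one element at a time. Next we bound the mass of a randomly shifted rounding in dimension one.

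\begin{lemma}\label{l:OneDim}
Let $\varpi$ be a positive distribution on distinct points $(x_1,y_1),\dots,(x_r,y_r)\in\ZZ^2$, with both coordinates non-decreasing, and let $s\in[0,1]$. Let $P_X(a)$, $P_Y(a)$, and $P_t(a)$ be the $\varpi$-measures of the sets of indices that share with $a$ the value of $x_a$, of $y_a$, and of $\lfloor(1-s)x_a+sy_a+t\rfloor$, respectively. Put
\[
F(a)=\int_0^1\log P_t(a)\,dt-(1-s)\log P_X(a)-s\log P_Y(a).
\]
Then $\sum_a\varpi_ae^{F(a)}\le1$.
\end{lemma}
\begin{proof}
The three kinds of level sets partition $[r]$ into intervals. Let $\varpi'$ be any distribution on $[r]$, and let $E_X,E_Y,E_t$ be the Shannon entropies of these partitions under $\varpi'$. We first show
\begin{equation}\label{e:Entropy}
\int_0^1E_t\,dt\ge(1-s)E_X+sE_Y.
\end{equation}
Write $f(a,a')=-q\log q$ with $q=\varpi'_a+\dots+\varpi'_{a'}$, so that $f(a,a')=0$ for $a>a'$. For $a<a'$, the concavity of $-q\log q$ gives
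\[
c_{aa'}:=f(a,a'-1)+f(a+1,a')-f(a,a')-f(a+1,a'-1)\ge0.
\]
By induction on the length of an interval, any partition into intervals has entropy $\sum_af(a,a)-\sum c_{aa'}$, where the second sum runs over the pairs $a<a'$ that lie in a common part. A pair $a<a'$ lies in a common part of the $t$-th partition for a set of $t$ of measure
\[
\big(1-(1-s)(x_{a'}-x_a)-s(y_{a'}-y_a)\big)_+\le(1-s)\one_{\{x_a=x_{a'}\}}+s\one_{\{y_a=y_{a'}\}}.
\]
This proves~\eqref{e:Entropy}.

Now take $\varpi'\propto\varpi e^F$, and let $\Delta$ be the relative entropy of $\varpi'$ with respect to $\varpi$. Then $\log\sum_a\varpi_ae^{F(a)}=\EE_{\varpi'}F-\Delta$. For each of our partitions, $-\EE_{\varpi'}\log P_\bullet$ is $E_\bullet$ plus the relative entropy of the induced distributions on the parts, and the latter lies in $[0,\Delta]$. Together with~\eqref{e:Entropy}, this gives $\EE_{\varpi'}F\le\Delta$.
\end{proof}

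\begin{defn}
A \emph{rule} $\theta$ assigns a shift $\theta_k\in[0,1)$ to every $k\in[n]$ and every history $(x_{<k},y_{<k})$. For $s\in[0,1]$, put $x^s=(1-s)x+sy$. The \emph{rounding} $\Phi^{s,\theta}$ is the adapted map with coordinates $\lfloor x^s_k+\theta_k\rfloor$. Its mass is denoted by $p^{s,\theta}$.
\end{defn}

Roundings take values in $Q$, and $\Phi^{0,\theta}=x$, $\Phi^{1,\theta}=y$. We fix the parameters
\begin{gather*}
N=nD,\qquad\cT=\{0,\tfrac1N,\dots,1\},\qquad\Lambda=\log\big(8(D+1)^{2n}\big),\\
T=\lceil2\Lambda\log(4N+4)\rceil,\qquad R=60(N+1).
\end{gather*}
For consecutive $s,s'\in\cT$ we have $\|x^s-x^{s'}\|_1\le1$. So any two roundings at these times differ by at most $2$ in each coordinate.

\begin{prop}\label{p:Lists}
Suppose that for each $s\in\cT$ and each $(x,y)$, some rules are called \emph{balanced}. Suppose further that for each $s\in\cT$ there is a random rule such that, for every fixed $(x,y)$,
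\begin{enumerate}
\item[(a)] each of its shifts $\theta_k$ is within $1/(n\Lambda)$ of the uniform distribution, and
\item[(b)] it is balanced with probability at least $1-1/(2\Lambda)$.
\end{enumerate}
Then there are lists $\Theta_s$ of $T$ rules each, such that $(X,Y)$ has the following property with probability at least $1/2$. For every $s\in\cT$, some $\theta\in\Theta_s$ is balanced and satisfies
\begin{equation}\label{e:Good}
p^{s,\theta}(X,Y)\le R\,\mu(X)^{1-s}\nu(Y)^s.
\end{equation}
\end{prop}
\begin{proof}
Identify $t\in[0,1)$ with the constant rule and put $\bar p^{\,s}=\exp\int_0^1\log p^{s,t}\,dt$. The quotient $\bar p^{\,s}/(\mu(X)^{1-s}\nu(Y)^s)$ is a product of $n$ factors. Given the history, the $k$-th factor is the variable $e^F$ of Lemma~\ref{l:OneDim}. Hence the quotient has expectation at most $1$.

Call $(x,y)$ \emph{typical} if the quotient is at most $8(N+1)$ for all $s\in\cT$ and $\PP(X=x,Y=y)\ge e^{-\Lambda}$. Each of the two conditions fails with probability at most $1/8$, the second one because there are at most $(D+1)^{2n}$ pairs.

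Fix a typical pair and $s\in\cT$, and let $\theta$ be the random rule. The variable $L=-\log p^{s,\theta}$ and its summands $-\log p_k^{s,\theta}$ take values in $[0,\Lambda]$. The $k$-th summand depends on $\theta$ only through $\theta_k$. So (a) gives $\EE L\ge-\log\bar p^{\,s}-1$. Since $0\le L\le\Lambda$, we have $L\ge\EE L-1$ with probability at least $1/\Lambda$. In that case $p^{s,\theta}\le e^2\bar p^{\,s}$, which implies~\eqref{e:Good}. By (b), the rule is balanced and satisfies~\eqref{e:Good} with probability at least $1/(2\Lambda)$.

Let $\Theta_s$ consist of $T$ independent copies of the random rule, independent of $(X,Y)$. A typical pair fails to have the property with probability at most $(N+1)e^{-T/(2\Lambda)}\le1/4$. The overall success probability is at least $9/16$, so a suitable choice of the lists exists.
\end{proof}

Given such lists, let $\cH$ be the set of all hybrids $H_J$ of $\Phi^{s,\theta}$ and $\Phi^{s',\theta'}$, where $s'=s+1/N$, $\theta\in\Theta_s$, $\theta'\in\Theta_{s'}$, and $J$ is as in~\eqref{e:Arcs} for some $a$. Then $|\cH|\le\poly$.

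\section{Rapid mixing on relaxed fibers}

In this section, $B\ne0$ is a real matrix with $n$ columns and at most $d$ rows, where $d\ge\max\{n,2\}$, and $\gamma\ge128\,\gamma_2(B)\log(dD)$. We call a rule $\theta$ \emph{balanced} for $s$ and $(x,y)$ if
\begin{equation}\label{e:Balanced}
\Big\|B\sum_{l\le k}\big(\Phi^{s,\theta}_l-x^s_l\big)e_l\Big\|_\infty\le\frac\gamma8\qquad\text{for all }k\in[n].
\end{equation}
The shift $\theta_k$ has to be chosen before $x_k^s$ is known. The next lemma makes this possible.

\begin{lemma}\label{l:Kernel}
Let $\tau\ge1$ and $\eta=e^{-\tau^2}$. There is a Markov kernel from $\RR$ to $[0,1)$ with the following property. If $t\sim N(0,\tau^2)$ and $\theta$ is drawn from the kernel at $t$, then $\theta$ is within $\eta$ of uniform, and for every $r\in\RR$ the variable $t+\lfloor r+\theta\rfloor-r$ is within $2\eta$ of $N(0,\tau^2)$.
\end{lemma}
\begin{proof}
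Let $\varphi$ be the density of $N(0,\tau^2)$. Put
\[
f(t)=-\sum_{j\ge0}\varphi'(|t|+j+\tfrac12)\ge0,\qquad \bar f(t)=\int_{t-1/2}^{t+1/2}f.
\]
For $|t|\ge\frac12$, the sum telescopes and $\bar f(t)=\varphi(t)$. For $|t|\le\frac12$, we get $\bar f(t)=\varphi(t)+\vartheta(\frac12)-\vartheta(t)$, where by Poisson summation
\[
\vartheta(t):=\sum_{j\in\ZZ}\varphi(t+j)=1+2\sum_{l\ge1}e^{-2\pi^2\tau^2l^2}\cos(2\pi lt).
\]
Hence $\|\bar f-\varphi\|_1\le\eta$, and the normalization of $\bar f$ is within $\eta$ of $N(0,\tau^2)$.

Let $\xi$ have density proportional to $f$, let $\theta$ be independent and uniform on $[0,1)$, and put $t'=\xi+\frac12-\theta$. The density of $t'$ is proportional to $\bar f$. Take as kernel the conditional law of $\theta$ given $t'$. The variable $t'+\lfloor r+\theta\rfloor-r$ equals $\xi+\frac12$ minus the fractional part of $r+\theta$, so it has exactly the law of $t'$. Replacing $t'$ by $t$ changes all laws by at most $\eta$.
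\end{proof}

\begin{lemma}\label{l:Balanced}
For every $s$ there is a random rule that satisfies {\rm(a)} and {\rm(b)} of Proposition~\ref{p:Lists}.
\end{lemma}
\begin{proof}
Write $B=UG$ as in Definition~\ref{d:Gamma} with $t=\gamma_2(B)$, and let $g_1,\dots,g_n$ be the columns of $G$. Put $\sigma^2=4\log(dD)$ and $\eta=e^{-\sigma^2}$. Since $\Lambda\le2dD$, we have $8d^2\Lambda\eta\le1$.

Draw $\zeta_0\sim N(0,\sigma^2I)$. Given $\zeta_{k-1}$, draw $\theta_k$ from the kernel of Lemma~\ref{l:Kernel} with $\tau=\sigma/\|g_k\|$ at the point $\langle\zeta_{k-1},g_k\rangle/\|g_k\|^2$. If $g_k=0$, draw it uniformly. Then set
\[
\zeta_k=\zeta_{k-1}+\big(\lfloor x_k^s+\theta_k\rfloor-x_k^s\big)g_k.
\]
We realize these draws with $n$ independent uniform variables. Once they and $\zeta_0$ are fixed, $\theta_k$ is a function of the history. So we have defined a random rule.

Fix $(x,y)$. For a vector with law $N(0,\sigma^2I)$, the coefficient of $g_k$ has law $N(0,\tau^2)$ and is independent of the orthogonal component. By Lemma~\ref{l:Kernel} and induction, $\zeta_k$ is within $2k\eta$ of $N(0,\sigma^2I)$, and $\theta_k$ is within $2k\eta\le1/(n\Lambda)$ of uniform. This is (a).

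For $\zeta\sim N(0,\sigma^2I)$, each coordinate of $U\zeta$ exceeds $2\gamma_2(B)\sigma^2$ in absolute value with probability at most $2e^{-2\sigma^2}\le\eta$. So $\|U\zeta_k\|_\infty\le2\gamma_2(B)\sigma^2$ for all $k=0,\dots,n$, except with probability
\[
\sum_{k=0}^n(2k+d)\eta\le4d^2\eta\le\frac1{2\Lambda}.
\]
The vector in~\eqref{e:Balanced} is $U(\zeta_k-\zeta_0)$, and $4\gamma_2(B)\sigma^2\le\gamma/8$. This is (b).
\end{proof}

The first part of Theorem~\ref{t:Relaxed} holds for all convex potentials that are Lipschitz at scale $\gamma$.

\begin{thm}\label{t:Convex}
Let $Q\subset\ZZ^n$ be a box with side lengths at most $D\ge2$, and let $V\colon\RR^n\to\RR$ be convex with
\[
|V(x)-V(x')|\le\frac\beta\gamma\,\|B(x-x')\|_\infty\qquad\text{for all }x,x'\in\RR^n.
\]
Then the lazy Metropolis walk for $\pi\propto e^{-V}$ on $Q$ has spectral gap at least $e^{-C\beta}(nD)^{-C}$.
\end{thm}
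\begin{proof}
Normalize $V$ so that $\pi=e^{-V}$ on $Q$, and let $0<\pi(S)\le1/2$. Let $\mu$ and $\nu$ be $\pi$ conditioned on $S$ and on $Q\setminus S$. By convexity,
\begin{equation}\label{e:Convexity}
\mu(x)^{1-s}\nu(y)^s\le e^{-V(x^s)}/\pi(S).
\end{equation}
Take the lists provided by Proposition~\ref{p:Lists} and Lemma~\ref{l:Balanced}. Consider a pair $(x,y)$ with the property stated there, and choose a corresponding rule for each $s\in\cT$. Join the roundings at consecutive times by the hybrids of Lemma~\ref{l:Cycle}. This gives a sequence of points $H(x,y)\in Q$, with $H\in\cH$, that leads from $x\in S$ to $y\notin S$. Consecutive points differ in at most one coordinate, and by at most $2$.

Let $H$ be one of these hybrids, between the times $s$ and $s'$. It agrees with a single rounding on each of at most three intervals that partition $[n]$. So $H-x^s$ is a signed sum of at most five partial sums as in~\eqref{e:Balanced}, plus a vector of $\ell_1$-norm at most $1$. The same holds for $H-x^{s'}$. Since the entries of $B$ are at most $\gamma/8$, both $\|B(H-x^s)\|_\infty$ and $\|B(H-x^{s'})\|_\infty$ are at most $\gamma$. Lemma~\ref{l:Cycle}, \eqref{e:Good}, and~\eqref{e:Convexity} now give
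\[
p^H(x,y)\le Re^\beta\,\pi(H(x,y))/\pi(S).
\]
Let $W$ be the set of $z\in S$ such that $z+te_k\in Q\setminus S$ for some $k$ and some $|t|\le2$. Our sequence meets $W$. Hence, by Lemma~\ref{l:Mass},
\[
\frac12\le\sum_{H\in\cH}\sum_{z\in W}\PP\Big(H=z,\ p^H\le\frac{Re^\beta\pi(z)}{\pi(S)}\Big)\le|\cH|\,Re^\beta\,\frac{\pi(W)}{\pi(S)}.
\]
For $z\in W$, the segment from $z$ to $z+te_k$ contains an edge that leaves $S$. A unit step changes $V$ by at most $\beta$, so both ends of this edge have weight at least $e^{-2\beta}\pi(z)$. Each edge arises in this way from at most four points $z$. Thus the conductance is at least $e^{-3\beta}/\poly$, and~\eqref{e:Cheeger} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Relaxed}]
Let $v(x)$ be the maximum of $0$ and the numbers $-(u+Mx)_j$ for shared $j$. This function is convex, $|v(x)-v(x')|\le\|B(x-x')\|_\infty$, and $\pi_\beta\propto e^{-\beta v/\gamma}$ on $Q$. So (1) is Theorem~\ref{t:Convex} for $V=\beta v/\gamma$.

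For (2), take the given table as the base point $u$ and put $Q_t=\{x\in Q:v(x)\le t\}$. We claim that for all $t\ge0$,
\begin{equation}\label{e:Growth}
|Q_t|\le4TR\,|K|\,(D+1)^{n(t+\gamma)/w}.
\end{equation}
This is trivial if $t+\gamma>w$, as $|Q|\le(D+1)^n$. Otherwise, let $s$ be the smallest element of $\cT$ with $s\ge(t+\gamma)/w$. Apply Proposition~\ref{p:Lists} with $\mu$ uniform on $Q_t$ and $\nu$ the point mass at $0$. At $x^s$, every shared cell is at least $sw-t\ge\gamma$. So every balanced rounding at time $s$ lies in $K$, and Lemma~\ref{l:Mass} gives
\[
\tfrac12\le T\,|K|\,R\,|Q_t|^{-(1-s)}.
\]
Since $|Q_t|^s\le(D+1)^{ns}$ and $(D+1)^{n/N}\le2$, the claim follows. For $\beta=\kappa+1$, it yields
\[
\sum_{x\in Q}e^{-\beta v(x)/\gamma}\le\sum_{j\ge0}|Q_{(j+1)\gamma}|\,e^{-\beta j}\le4TR\,|K|\,e^{2\kappa}\sum_{j\ge0}e^{-j}.
\]
The points of $K$ contribute $|K|$ to the left-hand side, which proves (2).
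\end{proof}

\begin{remark}
To sample from the fiber in the situation of (2), start the relaxed walk at a table, which has weight at least $1/|Q|$. Run it until it has mixed, and repeat until the result is non-negative. This gives a sample within $\epsilon$ of uniform after an expected number of $e^{C\kappa}(nD)^C\log(2/\epsilon)$ steps. If $w\ge\gamma n$, then $e^\kappa\le D+1$.
\end{remark}

\section{Two moves per cell}

Throughout this section, all rows of $M$ have $\ell_1$-norm at most $2$.

\begin{defn}
A table $u$ has \emph{depth} $w\in\NN$ if some real vector in the kernel of $A$ is positive in all cells $j$ with $u_j<w$.
\end{defn}

\begin{thm}\label{t:Depth}
If $\cF_{A,b}$ contains a table of depth $w\ge40$, then the simple walk with moves $\pm M$ has absolute spectral gap at least $2^{-Cn/w}(nD)^{-C}$.
\end{thm}

This implies Theorem~\ref{t:Simple}. Indeed, let $u_0\in\cF_{A,b_0}$ and $u'\in\cF_{A,b-ib_0}$, and let $y>0$ solve $Ay=b_0$. The table $iu_0+u'$ is smaller than $i$ only in cells where $u_0$ vanishes, and $y-u_0$ is positive there.

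We take the table of depth $w$ as the base point $u$. A \emph{literal} is one of the $2n$ functions $\pm x_k$. Each non-constant cell $j$ gives a constraint
\[
a-a'\le c
\]
with literals $a,a'$ and $c\in\NN$. Here $c=u_j$ if the row has norm $2$, while $a'=-a$ and $c=2u_j$ if it has norm $1$. Call the constraint \emph{near} if $u_j<w$, and \emph{far} otherwise. Far constraints have $c\ge w$.

By hypothesis, there is $\xi\in\RR^n$ with $a(\xi)<a'(\xi)$ for all near constraints. After perturbing $\xi$, reordering the moves, and changing their signs, we may assume $0<\xi_1<\dots<\xi_n$. Order the literals by
\[
-x_n\prec\dots\prec-x_1\prec x_1\prec\dots\prec x_n.
\]
Then every near constraint has $a\prec a'$. In other words, it has one of the forms
\begin{equation}\label{e:Near}
x_k-x_l\le c\quad(k<l),\qquad\qquad-x_k-x_l\le c\quad(k\le l).
\end{equation}
In particular, $K$ contains all integer points with $0\le x_1\le\dots\le x_n\le w/2$. Hence
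\begin{equation}\label{e:Size}
D\ge\lfloor w/2\rfloor\qquad\text{and}\qquad|K|\ge2^{\min\{n,\lfloor w/2\rfloor\}}.
\end{equation}

For $0\le t\le18$, let $K_t\subseteq K$ be the set of points that satisfy every far constraint with $c-t$ in place of $c$. We first connect subsets of $K_{18}$ by paths in $K$ with polynomial congestion. The exponential factor arises only when we move from $K$ to $K_{18}$. All paths use unit steps.

\begin{lemma}\label{l:Raise}
Let $z\le z'$ be integer points that satisfy the near constraints. Consider the \emph{raising path} that increases the coordinates from their values in $z$ to those in $z'$, in the order $n,n-1,\dots,1$. All its points satisfy the near constraints.
\end{lemma}
\begin{proof}
The second kind of constraint in~\eqref{e:Near} is preserved by increasing coordinates. For the first kind, either $x_k=z_k$ and $x_l\ge z_l$, or $x_k\le z'_k$ and $x_l=z'_l$.
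\end{proof}

\begin{prop}\label{p:Route}
Let $S,S'\subseteq K_{18}$ be non-empty. If $\Sigma\subseteq K$ meets every path in $K$ from $S$ to $S'$, then $|\Sigma|\ge\min\{|S|,|S'|\}/\poly$.
\end{prop}
\begin{proof}
Let $\mu$ and $\nu$ be uniform on $S$ and $S'$, and put $\rho=R/\min\{|S|,|S'|\}$. Apply Proposition~\ref{p:Lists} to the random rule whose shifts all equal a single uniform number $t\in[0,1)$, and call every rule balanced. With probability at least $1/2$, the pair $(X,Y)=(x,y)$ has a rounding from the lists with mass at most $\rho$ at every time in $\cT$. We construct a path from $x$ to $y$ for each such pair.

Let $\Phi$ be the chosen rounding at time $s$. The point $x^s$ satisfies the near constraints. Rounding with a common shift preserves the first kind in~\eqref{e:Near}, and $\Phi+\one\ge x^s$. So $\Phi+j\one$ satisfies the near constraints for all $j\ge1$.

Let $\Psi$ be the chosen rounding at the next time, and let $a$ be as in Lemma~\ref{l:Cycle}. Define $z$ to be $\Psi+3\cdot\one$ in the coordinates $k\le a$ and $\Phi+5\cdot\one$ in the coordinates $k>a$. Since $\|\Phi-\Psi\|_\infty\le2$, this point lies on the raising path from $\Psi+3\cdot\one$ to $\Phi+5\cdot\one$. Hence it satisfies the near constraints. Moreover,
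\[
\Phi+\one\ \le\ z\ \le\ \Psi+7\cdot\one\ \ge\ \Psi+\one.
\]
Join these four points by raising paths, traversing the last one backwards. Concatenate over all times, and add raising paths between $x$ and $x+\one$ and between $y$ and $y+\one$.

The resulting path satisfies the near constraints by Lemma~\ref{l:Raise}. Each of its points is within $\ell_\infty$-distance $9$ of the segment from $x$ to $y$. As $x,y\in K_{18}$, the path also satisfies the far constraints. So it lies in $K$ and meets $\Sigma$.

Along the path, the coordinates switch from $\Phi$ to $\Psi$ in the order $a,\dots,1,n,\dots,a+1$, which is the order of the sets~\eqref{e:Arcs}. Thus every point of the path has the form $H(x,y)+\delta$. Here $H\in\cH$ has mass at most $\rho$, and $\delta\in\{0,\dots,9\}^n$ satisfies $\delta_k\ne\delta_{k+1}$ for at most three indices $k$. There are at most $10^4n^3$ such vectors $\delta$. By Lemma~\ref{l:Mass}, $\frac12\le10^4n^3\,|\cH|\,|\Sigma|\,\rho$.
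\end{proof}

\begin{lemma}\label{l:Compress}
Let $0\le t<18$. One can assign to every $x\in K_t$ a path in $K$ from $x$ to a point of $K_{t+1}$, such that each point of $K$ lies on at most $3^{10n/w}\cdot\poly$ of these paths.
\end{lemma}
\begin{proof}
Put $L=\lfloor w/4\rfloor$, so that $w/5\le L\le D$ and $2L\le w-17$. Given $x$, choose $h\in[L]$ such that at most $2n/L$ coordinates satisfy
\begin{equation}\label{e:Light}
|x_k|\equiv h\quad\text{or}\quad|x_k|\equiv h-1\pmod L.
\end{equation}
This is possible by averaging over $h$. Split $\NN$ into the blocks $I_0=[0,h)$ and $I_l=[h+(l-1)L,\,h+lL)$ for $l\ge1$. Since $0\in K$, each $|x_k|$ lies in one of $I_0,\dots,I_D$.

Let $\lambda=(\lambda_0,\dots,\lambda_D)$ satisfy $\lambda_0=0$ and $\lambda_l-\lambda_{l-1}\in\{0,1\}$. Define $q_\lambda$ to be the odd function with $q_\lambda(r)=r-\lambda_l$ for $r\in I_l$. Its increments are $0$ or $1$, and therefore
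\[
q_\lambda(a)-q_\lambda(a')\le\max\{a-a',0\}.
\]
All right-hand sides defining $K_t$ are non-negative. So applying $q_\lambda$ to each coordinate maps $K_t$ into itself.

For $\lambda=(0,1,\dots,D)$, any $2L$ consecutive increments of $q_\lambda$ include a zero. If a far constraint holds at $x$ with $a-a'=c-t\ge2L$, then $q_\lambda$ decreases this difference. Hence $q_\lambda(x)\in K_{t+1}$.

We pass from $\lambda=0$ to $\lambda=(0,1,\dots,D)$ as follows. For $j=1,\dots,D$, and for $l=D,D-1,\dots,j$, increase $\lambda_l$ from $j-1$ to $j$. All sequences that occur have increments in $\{0,1\}$. In one such stage $\lambda\to\lambda'$, the coordinates with $|x_k|\in I_l$ move one unit towards $0$. We move them one at a time, in increasing $\prec$-order of the literals $\operatorname{sign}(x_k)\,x_k$.

We check that this path stays in $K$. Both $q_\lambda(x)$ and $q_{\lambda'}(x)$ lie in $K$. So we only need to consider a constraint $a-a'\le c$ on two different coordinates that both move in this stage. If $a$ and $a'$ have opposite signs at $x$, then $a-a'$ changes monotonically during the stage, and the constraint holds throughout. If they have the same sign, we may assume that it is positive, after replacing $(a,a')$ by $(-a',-a)$. For a far constraint, $a-a'\le L\le c$ throughout, because both values come from the same block. For a near constraint, $a\prec a'$, so $a$ is lowered first and $a-a'$ never exceeds its initial value.

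It remains to count. A position on the path is specified by $h$, by $(j,l)$, and by the number of literals that have been treated in the current stage. There are at most $\poly$ possibilities. Once they are fixed, the point on the path is $(\psi_1(x_1),\dots,\psi_n(x_n))$, where each $\psi_k$ is a fixed function that agrees with $q_\lambda$ or $q_{\lambda'}$ on each of the two half-lines. A value of $\psi_k$ has at most three preimages. If it has more than one, then they all satisfy~\eqref{e:Light}. By the choice of $h$, a point on the path has at most $2n/L$ such coordinates. So it arises from at most $3^{2n/L}\le3^{10n/w}$ points $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Depth}]
Let $S\subset K$ with $0<|S|\le|K|/2$, and let $\Sigma$ be the set of endpoints of the edges between $S$ and $K\setminus S$. Let $\Gamma\ge1$ be the bound in Lemma~\ref{l:Compress}. A path from that lemma which starts in $S$ either ends in $S$ or meets $\Sigma$. So $|S\cap K_t|\le\Gamma(|S\cap K_{t+1}|+|\Sigma|)$, and by iteration
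\[
|S|\le\Gamma^{18}\big(|S\cap K_{18}|+18|\Sigma|\big).
\]
The same holds for $K\setminus S$. Hence either $|\Sigma|\ge|S|/(36\Gamma^{18})$, or both $S\cap K_{18}$ and $K_{18}\setminus S$ have at least $|S|/(2\Gamma^{18})$ elements. In the second case, we apply Proposition~\ref{p:Route} to these two sets. In both cases, $|\Sigma|\ge|S|\,2^{-Cn/w}/\poly$. At least $|\Sigma|/2$ edges leave $S$, so~\eqref{e:Cheeger} gives the stated bound for $1-\lambda_2$.

The transition matrix is the average over $k$ of the walks with moves $\pm e_k$. Each of these is a direct sum of walks on paths with $\ell\le D+1$ nodes and a loop at each end, whose eigenvalues are $\cos(\pi j/\ell)$ for $0\le j<\ell$. Thus $1+\lambda_{\min}\ge1-\cos(\pi/(D+1))\ge1/\poly$.
\end{proof}

\begin{example}
Let $P$ be a poset on $n$ elements and $i\ge40$. The order-preserving maps $P\to\{0,\dots,i\}$ are the lattice points in the $i$-th dilate of the order polytope, and the zero map has depth $i$. So the walk that changes one value by $\pm1$ mixes in $2^{O(n/i)}(ni)^{O(1)}$ steps from every starting point.

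This also approximates the order polynomial. For incomparable $k,l$, one of the events $x_k\le x_l$ and $x_l\le x_k$ has probability at least $1/2$. Estimate both, and add the relation with the larger estimate to $P$. After at most $\binom n2$ rounds we reach a chain, which has $\binom{n+i}{n}$ such maps. Dividing this number by the product of the chosen estimates gives, with probability at least $3/4$, a $(1+\epsilon)$-approximation in time $2^{O(n/i)}(ni/\epsilon)^{O(1)}$. This is polynomial in $n$, $i$, and $1/\epsilon$ for $i\ge n/\log n$.
\end{example}

\begin{example}
On a connected graph with $n+1$ nodes, consider the integer functions that vanish at a root and change by at most $w\ge40$ along each edge. At the zero function, all constraints are far. So the single-site walk mixes in $2^{O(n/w)}(nw)^{O(1)}$ steps, on every graph.
\end{example}

\section{Scaling the dimension and the dilation together}

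We now show that the dependence on $n/i$ is real. The matrices of~\cite{HW} are
\[
H_k=\begin{bmatrix}I_k&I_k&0&0&-\one&0\\0&0&I_k&I_k&0&-\one\\0&0&0&0&1&1\end{bmatrix}\in\ZZ^{(2k+1)\times(4k+2)}.
\]

\begin{proof}[Proof of Theorem~\ref{t:Lower}]
The tables in $\cF_{H_k,ib_0}$ are the vectors
\[
\big(x,\ t\one-x,\ y,\ (i-t)\one-y,\ t,\ i-t\big)
\]
with $t\in\{0,\dots,i\}$, $x\in\{0,\dots,t\}^k$, and $y\in\{0,\dots,i-t\}^k$. The coordinates $(t,x,y)$ define a lattice basis whose rows have $\ell_1$-norm at most $2$. For $i=1$, the choice $t=\frac12$ and $x=y=\frac14\one$ is a strictly positive real solution.

Let $S$ be the set of tables with $t<i/2$. By symmetry, it contains at most half of the fiber. Only a move that increases $t$ can leave $S$. Among the $(t+1)^k(i-t+1)^k$ tables with a given value of $t$, such a move is applicable to at most $(t+1)^k(i-t)^k$, because the new $y$ has at most $(i-t)^k$ possible values. So every move leads out of $S$ from at most a fraction $(1+1/i)^{-k}\le2^{-k/i}$ of its elements. This bounds the conductance for every set of moves, and~\eqref{e:Cheeger} gives the claim.
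\end{proof}

Following~\cite{Win}, a sequence of fiber walks is \emph{rapidly mixing} if the inverse of the absolute spectral gap is bounded by a polynomial in the logarithm of the size of the fiber.

\begin{cor}\label{c:Threshold}
Consider a sequence of fibers as in Theorem~\ref{t:Simple} with $n\to\infty$ and $D\le n^{O(1)}$. If $i=\Omega(n/\log n)$, then the simple walks with moves $\pm M$ are rapidly mixing. If $i=o(k/\log k)$, then the fibers $\cF_{H_k,ib_0}$ are not rapidly mixing for any choice of moves.
\end{cor}
\begin{proof}
In the first case, the inverse gap is $n^{O(1)}$, and $\log|K|=\Omega(n/\log n)$ by~\eqref{e:Size}. In the second case, the inverse gap is $k^{\omega(1)}$ by Theorem~\ref{t:Lower}, and $\log|K|=O(k\log k)$.
\end{proof}

The fibers of $H_k$ are easy to sample by other means. The last result shows that this is not true for the whole class.

\begin{prop}\label{p:Hard}
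Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples within distance $1/4$ of the uniform distribution on all fibers $\cF_{A,ib_0}$ as in Theorem~\ref{t:Simple} with $n^{1-\epsilon}\le i\le n$ and $D=i$.
\end{prop}
\begin{proof}
There is $\delta>0$ such that it is NP-hard to find an independent set of size at least $(1-\delta)\alpha$ in a graph of maximum degree $3$ with independence number $\alpha$~\cite{AlK}. Let such a graph have $r\ge2$ nodes, so that $\alpha\ge r/4$. Put $c=\lceil12/\delta\rceil$, let $i=2h+1$ be the smallest odd integer with $i\ge\max\{40,(4cr)^{1/\epsilon}\}$, and put $\ell=ci$.

For each node $v$, take a variable $0\le z_v\le i$, and impose $z_v+z_{v'}\le i$ for each edge. For each $v$, add $2\ell$ variables that lie between $0$ and $\min\{z_v,i-z_v\}$, and $\ell$ variables that lie between $0$ and $z_v$. With slack variables, this is the $i$-th dilate of a fiber as in Theorem~\ref{t:Simple}. It has $D=i$ and $n=r(3\ell+1)\le4cri$, so $n^{1-\epsilon}\le i\le n$.

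Under the uniform distribution, a feasible vector $z$ has probability proportional to $\prod_vf(z_v)$, where $f(t)=(\min\{t,i-t\}+1)^{2\ell}(t+1)^\ell$. Put
\[
\lambda=\frac{f(h+1)}{f(h)}=\Big(1+\frac1{h+1}\Big)^{\ell}\ge2^c.
\]
The ratio $f(t+1)/f(t)$ is at least $\lambda$ for $t<h$ and at most $1/\lambda$ for $t>h$. Hence $\sum_{t\le h}f(t)\le2f(h)$ and $\sum_{t>h}f(t)\le2\lambda f(h)$.

The set $I(z)=\{v:z_v>h\}$ is independent. The vectors with $|I(z)|<(1-\delta)\alpha$ have total weight at most $4^r\lambda^{\alpha-\delta r/4}f(h)^r\le2^{-r}\lambda^\alpha f(h)^r$. The vector that equals $h+1$ on a maximum independent set and $h$ elsewhere is feasible and has weight $\lambda^\alpha f(h)^r$. So a sampler would find an independent set of size at least $(1-\delta)\alpha$ with probability at least $1/2$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

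\begin{remark}
In these instances $\gamma_2(B)\le\sqrt2$. The table with all $z_v=\lfloor i/3\rfloor$ and all added variables equal to zero has all shared cells at least $i/4$. So, unless $\mathrm{NP}=\mathrm{RP}$, the factor $n$ in the condition $w\ge\gamma n$ for polynomial-time sampling cannot be replaced by $n^{1-\epsilon}$ either.
\end{remark}

For a totally unimodular matrix, Theorem~\ref{t:Relaxed} gives a polynomial-time sampler at dilation $Cn\log d\cdot\log(dD)$ if the support of some table in $\cF_{A,b_0}$ contains a column basis. We do not know whether this condition can be weakened to the existence of a strictly positive real solution, as in Theorem~\ref{t:Simple}.

\end{document}
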